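\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{asmp}[theorem]{Assumption}

\def\d{\mathrm d}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\K{\mathcal K}
\def\L{\mathcal L}
\def\A{\mathcal A}
\def\hX{\widehat X}
\def\ux{\underline x}
\def\ut{\underline\tau}

\title[Long-horizon mean field agency with a risk-averse Principal]{Long-horizon agency with a risk-averse Principal, linear synergy and accidents: frozen incentives and sharp logarithmic corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
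We study the mean field agency problem of Mastrolia and Zhang, in which the Principal and the agents have exponential utilities. We take a time-homogeneous case with a compact set of efforts, finitely many accident sizes and a linear interaction through the mean output in the drift. Under a non-degeneracy assumption on a static problem, we prove that the Principal's optimal certainty equivalent over a horizon $T$ is $V_\infty T-\chi\Theta\log T+O(1)$. The constants are explicit, and $\chi$ equals $3/2$, $1$ or $1/2$ according to the strength of the interaction. Contracts whose sensitivities and recommended effort depend only on time, the current output and the law lose an amount of order $T$. These include the contracts given by the verification theorem of Mastrolia and Zhang. We check the assumption in a demand-response model with blackouts and a wide range of efforts. In that model, incentives jump at zero interaction and stay frozen up to a threshold on each side. Beyond the thresholds, the Principal's risk aversion costs her only order $\log T$.
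\end{abstract}

\maketitle

\section{Introduction}

In an agency problem, a Principal pays an agent according to an output whose law he controls through a hidden effort. Holmstr\"om and Milgrom \cite{HM87} showed that, with exponential utilities on both sides and a stationary technology, she gains nothing by remembering the past: the optimal contract has constant sensitivities. Mastrolia and Zhang \cite{MZ22} formulated the problem with two exponential utilities for a mean field of agents exposed to accidents. We determine how far their solution can be improved in a time-homogeneous case of their model. Three features of the model matter here.

\begin{itemize}
\item \textbf{Moral hazard and accidents.} The effort $\alpha$ changes the drift of the output and the intensities of the processes $N^i$ counting accidents of size $\zeta_i$, as in \cite{Sun97,CF15}. Following \cite{San08,CPT18}, a contract is described by its sensitivities $Z$ to the continuous part of the output and $U^i$ to accidents. See \cite{Her22,HT26} for later developments of this method.

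\item \textbf{Synergy.} The output of each agent is affected by the mean output of the crowd:
\[
\d X_t=\big(b(\alpha_t)-rX_t+k\,\E[X_t]\big)\d t+\sigma\d W_t+\sum_i\zeta_i\d N^i_t,\qquad r>0,\quad k<r .
\]
The strength of this effect is measured by $\kappa:=k/(r-k)$, which ranges over $(-1,\infty)$.

\item \textbf{Risk aversion of the Principal.} She pays $\xi$ at time $T$ and applies an exponential utility to her profit on the representative agent. Her value, as a certainty equivalent, is
\[
V_T=\sup\;-\frac1\eta\log\E\Big[\exp\Big(-\eta\Big(X_T+r\int_0^TX_t\d t-\xi\Big)\Big)\Big].
\]
\end{itemize}

Contracting with a mean field of agents was introduced by \'Elie, Mastrolia and Possama\"i \cite{EMP19}; see also \cite{CW18,ABE25}. Their explicit solutions concern risk-neutral or mean-variance Principals. In \cite{EHMP21} the Principal has exponential utility but bears only a common noise. The example solved in \cite[Section 4]{MZ22} also replaces the exponential criterion by a mean-variance one. For the exponential criterion itself, \cite[Theorem 3.7]{MZ22} is a verification theorem in which $Z$ and $U$ are functions of time and of the law. We know of no earlier solution for this criterion in a case with interaction, exact or asymptotic.

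The last two features depend on different agents. The mean output is set by typical agents, whereas the exponential criterion is usually set by exponentially rare ones. A contract that records the cumulative profit made on an agent can treat the two groups differently. Our results measure what this is worth.

\medskip
\textbf{The growth rate and the loss of memoryless contracts.} Section \ref{sec:model} reduces the problem to the control of this cumulative profit. Theorem \ref{thm:rate} then computes $V_\infty=\lim V_T/T$ by a one-dimensional minimization. Under the non-degeneracy Assumption \ref{asmp}, Theorem \ref{thm:memory} shows that every contract whose sensitivities and recommended effort are functions of $t$, $X_t$ and the law loses at least $cT$ for large $T$. No contract of the form given by \cite[Theorem 3.7]{MZ22} is then optimal, and allowing $Z$ and $U$ to depend on $X_t$ does not repair this.

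\medskip
\textbf{The best possible improvement, up to a constant.} Our main result is Theorem \ref{thm:main}. Under the same assumption,
\begin{equation}\label{eq:intro}
V_T=V_\infty T-\chi\,\Theta\log T+O(1),\qquad \chi\in\{\tfrac12,1,\tfrac32\},
\end{equation}
with an explicit $\Theta>0$. The upper bound covers all admissible path-dependent contracts, with no bound on their sensitivities. The matching contract steers the centered cumulative profit with the drift of a Brownian bridge when $\chi=1/2$, of a three-dimensional Bessel bridge from height $\sqrt T$ when $\chi=1$, and of a Brownian excursion when $\chi=3/2$.

\medskip
\textbf{Application to demand response.} In Section \ref{sec:example} we check Assumption \ref{asmp} for the effort technology of \cite[Section 4]{MZ22}, with a constant baseline blackout rate and a large compact set of efforts. There are two thresholds $\kappa_-<0<\kappa_+$. For $0<\kappa<\kappa_+$, however small $\kappa$ is, the Principal gives most of the time the incentives that a risk-neutral Principal would give at synergy $\kappa_+$. The same holds on the negative side. The Holmstr\"om--Milgrom solution is thus unstable under interaction in the long run. Outside $(\kappa_-,\kappa_+)$ she attains the risk-neutral growth rate.

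\medskip
We borrow several ideas. Changing the terms of a long relationship when a cumulative test fails goes back to Radner \cite{Rad81}. Logarithmic gaps to a static relaxation, and policies that spread a deviation over the remaining time, are known in revenue management \cite{Jas14,Bra19,WW20}; the case $\chi=1/2$ is their analogue. The word ``freezing'' and the ballot exponent $3/2$ come from branching Brownian motion \cite{Bra78,DS88}. Our test functions are perturbed logarithms of heat kernels, as in Fleming's transformation \cite{Fle78}. No result of these papers is used in the proofs.

We do not treat accident intensities that depend on the law, finite populations, or the existence of an exact optimizer for fixed $T$.

\section{The mean field model and the contracting problem}\label{sec:model}

We fix $\sigma,\gamma,\eta,r>0$ and $k<r$, a nonempty compact set $A\subset\R^d$, and distinct nonzero reals $\zeta_1,\dots,\zeta_q$ with $q\geq0$. We also fix Lipschitz functions $b,c_0,c_1,\dots,c_q:A\to\R$ and $\lambda_1,\dots,\lambda_q:A\to(0,\infty)$. Positive constants $c,C$ and the terms $O(\cdot)$ may depend on these data, but never on $T$ or on the contract.

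\subsection{Efforts of the agents}
Under a reference probability, $X=\sigma W+\sum_i\zeta_iN^i$ on $[0,T]$, where $W$ is a Brownian motion and the $N^i$ are Poisson processes of unit rate, all independent. We use the completed filtration of $X$. An \emph{effort} is a predictable $A$-valued process $\alpha$. A \emph{flow} is a family $\mu=(\mu_t)$ of laws on $\R$ whose means $m_t$ are bounded and measurable in $t$.

Girsanov's theorem gives an equivalent probability $\P^{\alpha,\mu}$ under which $N^i$ has intensity $\lambda_i(\alpha_t)$ and
\[
\d X_t=\big(b(\alpha_t)-rX_t+km_t\big)\d t+\sigma\d W^{\alpha,\mu}_t+\sum_i\zeta_i\d N^i_t,\qquad X_0=0 .
\]
We write $\widetilde N^i$ for the compensated processes. The agent's \emph{own output}, its continuous part, and his net cost of effort are
\[
\hX_t:=X_t+\int_0^t(rX_s-km_s)\d s,\qquad \hX^c:=\hX-\sum_i\zeta_iN^i,
\]
\[
\Gamma^\alpha_t:=\int_0^tc_0(\alpha_s)\d s-\sum_i\int_0^tc_i(\alpha_s)\d N^i_s .
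\]

\subsection{The bi-level problem}
Let $\xi$ be a real $\mathcal F_T$-measurable random variable. The triple $(\xi,\alpha,\mu)$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(IC)] $\alpha$ maximizes $\alpha'\mapsto\E^{\alpha',\mu}\big[-e^{-\gamma(\xi-\Gamma_T^{\alpha'})}\big]$ over all efforts.
\item[(R)] The maximum is at least $-1$.
\item[(MF)] $\mu_t=\P^{\alpha,\mu}\circ X_t^{-1}$ for all $t$.
\item[($\mathcal I_\xi$)] $\E^{\alpha,\mu}[e^{-\gamma'\xi}+e^{\eta'\xi}]<\infty$ for some $\gamma'>\gamma$ and $\eta'>\eta$.
\end{itemize}
For an admissible triple we abbreviate $\P=\P^{\alpha,\mu}$ and $\E=\E^{\alpha,\mu}$, and set
\[
\Pi:=X_T+r\int_0^TX_t\d t-\xi,\qquad J:=-\frac1\eta\log\E[e^{-\eta\Pi}].
\]
The value $V_T$ is the supremum of $J$ over admissible triples.

This is problem (2.4) of \cite{MZ22} with $\pi(x)=x$, $g=-rx$, $\ell=0$ and $R_0=-1$. We impose $(\mathcal I_\xi)$ only under the equilibrium law, so our upper bounds also hold under the stronger conditions of that paper. The contracts we construct have exponential moments of every order, uniformly over efforts.

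\subsection{Local contracts}
Let $\phi(x):=(1-e^{-\gamma x})/\gamma$. For $p=(z,u,a)\in\R\times\R^q\times A$, the agent's Hamiltonian is
\[
h(p):=b(a)z-\frac{\gamma\sigma^2}2z^2-c_0(a)+\sum_i\lambda_i(a)\phi\big(u_i+c_i(a)\big).
\]
The closed set of \emph{local contracts} is $\K:=\{(z,u,a):a\text{ maximizes }h(z,u,\cdot)\}$. With $j_i(p):=\zeta_i-u_i$, we define
\begin{align*}
\bar b(p)&:=b(a)+\sum_i\lambda_i(a)\zeta_i,\\
n(p)&:=\bar b(p)-c_0(a)-\frac{\gamma\sigma^2}2z^2-\sum_i\lambda_i(a)\big(u_i-\phi(u_i+c_i(a))\big),\\
\Sigma(p)&:=\sigma^2(1-z)^2+\sum_i\lambda_i(a)j_i^2,\\
n_\eta(p)&:=n(p)-\frac{\eta\sigma^2}2(1-z)^2-\frac1\eta\sum_i\lambda_i(a)\big(e^{-\eta j_i}-1+\eta j_i\big).
\end{align*}
Here $\bar b$ is the mean rate of own output. The quantities $n$, $\Sigma$ and $n_\eta$ are the mean, the variance and the certainty equivalent, per unit time, of own output net of pay.

We have $n_\eta\leq n$, with strict inequality when $\Sigma>0$. Also $n\to-\infty$ as $|z|+|u|\to\infty$. Hence $n$ is bounded above, and we can fix $p_\circ\in\K$ with
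\[
n_\eta(p_\circ)=\Lambda:=\max_{\K}n_\eta .
\]

The next lemma is the usual reduction, see \cite[Theorem 3.5]{MZ22}. We prove it because we need the bounds \eqref{eq:int}.

\begin{lemma}\label{lem:red}
\emph{1)} Let $(\xi,\alpha,\mu)$ be admissible. There are $Y_0\geq0$ and predictable processes $Z,U$ such that $p_t:=(Z_t,U_t,\alpha_t)\in\K$ almost everywhere and $\xi=Y_T$, where
\begin{equation}\label{eq:Y}
Y_t=Y_0+\int_0^tZ_s\d\hX^c_s+\sum_i\int_0^tU^i_s\d N^i_s-\int_0^th(p_s)\d s .
\end{equation}
The \emph{surplus} $S_t:=\hX_t-(Y_t-Y_0)-\Lambda t$ satisfies
\begin{equation}\label{eq:int}
\E\Big[\sup_{t\leq T}|S_t|^2+\sup_{t\leq T}e^{-\eta S_t}\Big]<\infty .
\end{equation}

\emph{2)} Every bounded $\K$-valued predictable functional $(p_t)$ of the path of $\hX$ arises in this way from an admissible triple with $Y_0=0$.
\end{lemma}

\begin{proof}
\textit{Step 1. Representation.} The variables $\sup_t|\Gamma^\alpha_t|$ and $\sup_t|\hX_t|$ have all exponential moments. By H\"older's inequality, $M_t:=\E[e^{-\gamma(\xi-\Gamma^\alpha_T)}|\mathcal F_t]$ is a positive martingale bounded in some $L^{1+\varepsilon}$. Martingale representation is preserved by the change of measure \cite[Theorem III.5.24]{JS03}, so we can write
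\[
\frac{\d M_t}{M_{t-}}=-\gamma\sigma Z_t\d W_t^{\alpha,\mu}+\sum_i\big(e^{-\gamma(U^i_t+c_i(\alpha_t))}-1\big)\d\widetilde N^i_t .
\]
By It\^o's formula, $Y:=\Gamma^\alpha-\gamma^{-1}\log M$ satisfies \eqref{eq:Y}. Clearly $Y_T=\xi$, and (R) gives $Y_0\geq0$.

For any effort $\alpha'$, the process $M':=e^{-\gamma(Y-\Gamma^{\alpha'})}$ satisfies, under $\P^{\alpha',\mu}$,
\begin{equation}\label{eq:dev}
\d M'_t=-\gamma M'_{t}\big(h(Z_t,U_t,\alpha'_t)-h(p_t)\big)\d t+\d(\text{local martingale}).
\end{equation}
Take for $\alpha'$ a predictable maximizer of $h(Z,U,\cdot)$. By Fatou's lemma,
\[
\E^{\alpha',\mu}[M'_T]+\gamma\,\E^{\alpha',\mu}\int_0^TM'_t\big(h(Z_t,U_t,\alpha'_t)-h(p_t)\big)\d t\leq M_0 .
\]
The first term is at least $M_0$ by (IC). Hence $p_t\in\K$ almost everywhere.

\textit{Step 2. Integrability.} Jensen's inequality gives $Y_t-\Gamma^\alpha_t\leq\E[\xi-\Gamma^\alpha_T|\mathcal F_t]$. By Doob's inequality, $\sup_te^{\eta''(Y_t-\Gamma^\alpha_t)}$ is integrable for $0<\eta''<\eta'$. So is $\sup_te^{-\gamma(Y_t-\Gamma^\alpha_t)}=\sup_tM_t$. H\"older's inequality now yields \eqref{eq:int}.

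\textit{Step 3. Converse.} When $\alpha$ is a given functional of $\hX$, Girsanov's theorem shows that the law of $\hX$ under $\P^{\alpha,\mu}$ does not depend on $\mu$. Using this law, solve
\begin{equation}\label{eq:m}
m'_t=\E[\bar b(p_t)]-(r-k)m_t,\qquad m_0=0,
\end{equation}
and let $\mu_t$ be the law of $\int_0^te^{-r(t-s)}(km_s\d s+\d\hX_s)$. Its mean is $m_t$, so (MF) holds. Define $\xi=Y_T$ by \eqref{eq:Y} with $Y_0=0$. Since $p$ is bounded, $\xi$ has all exponential moments and the local martingale in \eqref{eq:dev} is a martingale. Thus $M'$ is a submartingale for every $\alpha'$ and a martingale for $\alpha'=\alpha$. This gives (IC) and (R).
\end{proof}

By \eqref{eq:int}, $S$ and $e^{-\eta S}$ are special semimartingales, and It\^o's formula gives
\begin{align}
\d S_t&=\big(n(p_t)-\Lambda\big)\d t+\sigma(1-Z_t)\d W^{\alpha,\mu}_t+\sum_ij_i(p_t)\d\widetilde N^i_t,\label{eq:S}\\
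\d e^{-\eta S_t}&=\eta\big(\Lambda-n_\eta(p_t)\big)e^{-\eta S_t}\d t+\d(\text{local martingale}).\label{eq:expS}
\end{align}
Here and below we take expectations in such formulas by localization. We use dominated convergence for the end values and monotone convergence for the time integrals, whose integrands are bounded on one side. In particular, $e^{-\eta S}$ is a submartingale, and it is a martingale while $p_t=p_\circ$.

We set
\[
L:=\frac1\eta\log\E[e^{-\eta S_T}]\geq0,\qquad \Delta:=\E[S_T]+L\geq0 .
\]
The second inequality is Jensen's. Note that $\Delta=\E[\Pi]-J$ is the Principal's risk premium.

For every admissible triple, (MF) implies \eqref{eq:m}. Hence $|m_t|\leq C$ and $k\int_0^Tm_t\d t=\kappa\big(\E\int_0^T\bar b(p_t)\d t-m_T\big)$. Since $\Pi=\hX_T-\xi+k\int_0^Tm_t\d t$, we obtain
\begin{equation}\label{eq:J}
J=\Lambda T+\kappa\,\E\int_0^T\bar b(p_t)\d t-L-Y_0-\kappa m_T .
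\end{equation}

\begin{remark}\label{rem:lin}
If $\kappa=0$, then \eqref{eq:J} gives $V_T=\Lambda T$, attained by $p\equiv p_\circ$. This is the Holmstr\"om--Milgrom solution. If $(p_t)$ is deterministic, then \eqref{eq:expS} gives $L=\int_0^T(\Lambda-n_\eta(p_t))\d t$. The best such contract therefore earns $T\max_\K(\kappa\bar b+n_\eta)+O(1)$. A risk-neutral Principal would earn $T\max_\K(\kappa\bar b+n)+O(1)$.
\end{remark}

\section{Solving the bi-level problem over a long horizon}\label{sec:solve}

\subsection{The growth rate and the logarithmic correction}
For $\omega\geq0$ let
\[
G(\omega):=\sup_{p\in\K}\{\kappa\bar b(p)+\omega n(p)\}.
\]
This function is finite, convex and lower semicontinuous. We define
\begin{equation}\label{eq:Vinf}
V_\infty:=\min_{0\leq\omega\leq1}\{G(\omega)+(1-\omega)\Lambda\}
\end{equation}
and let $w$ be a minimizer. The \emph{distortion} of a local contract is
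\[
\rho(p):=G(w)-\kappa\bar b(p)-wn(p)\geq0 .
\]
By \eqref{eq:S} and \eqref{eq:J}, every admissible triple satisfies
\begin{equation}\label{eq:deficit}
V_\infty T-J=\E\int_0^T\rho(p_t)\d t+w\Delta+(1-w)L+Y_0+\kappa m_T .
\end{equation}
The last term is bounded and the other four are nonnegative.

\begin{theorem}[Growth rate]\label{thm:rate}
In the model of Section \ref{sec:model}, $V_T/T\to V_\infty$ as $T\to\infty$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:deficit}. By the minimax theorem, $V_\infty$ is the supremum of $\kappa\beta+\min(\nu,\Lambda)$ over $(\beta,\nu)$ in the convex hull of $\{(\bar b(p),n(p)):p\in\K\}$. Any such $(\beta,\nu)$ is the time average of $(\bar b,n)$ along a $1$-periodic schedule of finitely many local contracts.

Put $d_1:=\min(\nu-\Lambda,0)$. Follow the schedule until $\theta:=\inf\{t:S_t\leq d_1t-T^{2/3}\}\wedge T$, and use $p_\circ$ afterwards. Doob's inequality for the martingale part of \eqref{eq:S} gives $\P(\theta<T)\leq CT^{-1/3}$. Hence $\E\int_0^T\bar b(p_t)\d t=\beta T+O(T^{2/3})$. Moreover $\E[e^{-\eta S_T}]=\E[e^{-\eta S_\theta}]$ and $S_\theta\geq d_1T-T^{2/3}-C$, so $L\leq-d_1T+T^{2/3}+C$. By \eqref{eq:J}, $J\geq(\kappa\beta+\min(\nu,\Lambda))T-O(T^{2/3})$. In this proof the constants also depend on the fixed schedule.
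\end{proof}

To go further we assume that the static problem is non-degenerate.

\begin{asmp}\label{asmp}
The minimizer $w$ is positive, and the following hold.
\begin{itemize}
\item[(i)] In a neighborhood of $w$ in $(0,\infty)$, $G$ is of class $C^3$ with $G''>0$, and $G(\omega)$ is attained at a point $p(\omega)\in\K$ that is Lipschitz in $\omega$. We write $p_*:=p(w)$.
\item[(ii)] $\rho(p)\geq c\min(1,|p-p_*|^2)$ for all $p\in\K$.
\item[(iii)] $\Sigma(p_*)>0$ and $\Sigma(p_\circ)>0$.
\end{itemize}
\end{asmp}

Condition (iii) says that neither $p_*$ nor $p_\circ$ passes all the risk to the agent. We set
\[
n_*:=n(p_*),\qquad d_*:=n_*-\Lambda,\qquad\Sigma_*:=\Sigma(p_*),\qquad\Theta:=\frac{\Sigma_*}{G''(w)} .
\]
By the envelope theorem, $G'(\omega)=n(p(\omega))$ near $w$. The optimality of $w$ then gives $d_*\leq0$ and $(1-w)d_*=0$, so that $V_\infty=\kappa\bar b(p_*)+n_*$. There are exactly three cases, in which we define $\chi$ and an indicator $\iota$ as follows.
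\[
\begin{array}{l|l|c|c}
\text{case}&\text{condition}&\chi&\iota\\ \hline
\text{free}&w=1,\ d_*<0&1/2&0\\
\text{critical}&w=1,\ d_*=0&1&1\\
\text{frozen}&w<1,\ d_*=0&3/2&1
\end{array}
\]
Terms multiplied by $\iota$ are omitted when $\iota=0$.

\begin{theorem}[Value up to a constant]\label{thm:main}
Under Assumption \ref{asmp}, there is a constant $C$ such that the following hold for all large $T$.
\begin{itemize}
\item[1)] Every admissible triple satisfies $J\leq V_\infty T-\chi\Theta\log T+C-\frac w2\Delta$.
\item[2)] Some admissible triple with bounded sensitivities satisfies $J\geq V_\infty T-\chi\Theta\log T-C$.
\end{itemize}
In particular \eqref{eq:intro} holds.
\end{theorem}

Thus a contract within $O(1)$ of the optimum leaves the Principal a bounded risk premium $\Delta$, however long the horizon.

Both parts are proved with the generator of $S_t-d_*t$ under a local contract $p$:
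\[
\L^pf(x):=\big(n(p)-n_*\big)f'(x)+\frac{\sigma^2}2(1-z)^2f''(x)+\sum_i\lambda_i(a)\big[f(x+j_i)-f(x)-j_if'(x)\big].
\]

\subsection{A bound for all contracts}
Fix $B\geq1$ larger than $|1-z_*|$ and all $|j_i(p_*)|$, where $z_*$ is the first coordinate of $p_*$. The first lemma bounds the Principal's Hamiltonian on slowly varying functions. Concavity is what allows unbounded sensitivities.

\begin{lemma}\label{lem:ham}
There are $\delta_0,C_0>0$ with the following property. Let $0<\delta\leq\delta_0$ and $x\in\R$. Let $f\in C^2(\R)$ be concave and of class $C^3$ on $[x-B,x+B]$, with
\[
|f'(x)|\leq\delta,\qquad|f''(x)|\leq\delta^2,\qquad\sup_{[x-B,x+B]}|f'''|\leq\delta^3 .
\]
Then, for every $p\in\K$,
\[
\Theta\L^pf(x)-\rho(p)\leq\Theta\Sigma_*\Big(\frac12f''(x)+\frac12f'(x)^2+C_0\delta^3\Big).
\]
\end{lemma}

\begin{proof}
By concavity, $f(x+j)-f(x)-jf'(x)$ does not decrease when $j$ is replaced by its projection on $[-B,B]$. The last two terms of $\L^pf(x)$ therefore add up to at most $\frac12\widehat\Sigma(p)f''(x)+C\delta^3$, where
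\[
\widehat\Sigma(p):=\sigma^2\min\big((1-z)^2,B^2\big)+\sum_i\lambda_i(a)\min(j_i^2,B^2).
\]
The function $\widehat\Sigma$ is bounded and Lipschitz, and $\widehat\Sigma(p_*)=\Sigma_*$. Assumption \ref{asmp}(ii) gives $|\widehat\Sigma-\Sigma_*|\leq C\sqrt\rho$ on $\K$. Since $C\delta^2\sqrt\rho\leq\delta\rho+C^2\delta^3$, these two terms contribute at most
\begin{equation}\label{eq:second}
\tfrac12\Theta\Sigma_*f''(x)+\delta\rho(p)+C\delta^3
\end{equation}
to $\Theta\L^pf(x)$.

For small $e\in\R$, the definition of $G$ gives
\[
e\big(n(p)-n_*\big)-\rho(p)\leq G(w+e)-G(w)-eG'(w)\leq\tfrac12G''(w)e^2+C|e|^3 .
\]
Take $e=\Theta f'(x)/(1-\delta)$ and multiply by $1-\delta$. As $\Theta G''(w)=\Sigma_*$, we get
\[
\Theta\big(n(p)-n_*\big)f'(x)-(1-\delta)\rho(p)\leq\tfrac12\Theta\Sigma_*f'(x)^2+C\delta^3 .
\]
Combining this with \eqref{eq:second} proves the lemma.
\end{proof}

Without the error $C_0\delta^3$, the natural test functions would be logarithms of solutions of the heat equation. We perturb them to absorb the error. For $\tau\geq1$ and $x\in\R$, let
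\[
g(\tau,x):=\sqrt\tau\Big(1-\sqrt{1+x^2\tau^{-3/2}}\Big),\qquad\psi(\tau,x):=g(\tau,x)+\iota f_1(x).
\]
Here $f_1(x)=\log x+x^{-1/2}$ for $x\geq1$, extended to a concave, Lipschitz, $C^2$ function on $\R$.

\begin{lemma}\label{lem:super}
If $\ut$ and $\ux$ are large enough, then
\[
\Theta\big(-\Sigma_*\psi_\tau+\L^p\psi\big)(\tau,x)-\rho(p)\leq-\Theta\Sigma_*\frac{1/2+\iota}{\tau}+C\tau^{-5/4}
\]
for all $p\in\K$ and $\tau\geq\ut$, with $x\in\R$ if $\iota=0$ and $x\geq\ux$ if $\iota=1$.
\end{lemma}

\begin{proof}
Put $y:=\sqrt{1+x^2\tau^{-3/2}}\geq1$. Direct computation gives
\[
g_x=-\frac x{\tau y},\qquad g_{xx}=-\frac1{\tau y^3},\qquad|g_{xxx}|\leq3\tau^{-7/4},\qquad g_\tau-\frac12g_x^2=\frac{(y-1)^2(y+2)}{4\sqrt\tau\,y^2}.
\]
In particular $\psi(\tau,\cdot)$ is concave and $|g_x|\leq\tau^{-1/4}$. Let $\vartheta:=\sqrt\tau|g_x|$, so that $1-y^{-2}=\vartheta^2\tau^{-1/2}$. We have $(y+2)y^2\geq\frac34(y+1)^2$, $1-y^{-3}\leq\frac32(1-y^{-2})$ and $1-y^{-1}\leq1-y^{-2}$. Therefore
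\[
g_\tau-\frac12g_x^2\geq\frac{3\vartheta^4}{16\tau^{3/2}},\qquad g_{xx}\leq-\frac1\tau+\frac{3\vartheta^2}{2\tau^{3/2}},\qquad-\frac1{\tau y}\leq-\frac1\tau+\frac{\vartheta^2}{\tau^{3/2}} .
\]
For $x\geq1$ we also have
\[
f_1''+f_1'^2=-\frac14x^{-5/2}+\frac14x^{-3},\qquad f_1'g_x\leq-\frac1{\tau y}+\frac{x^{-1/2}}{2\tau}.
\]

Apply Lemma \ref{lem:ham} to $\psi(\tau,\cdot)$ with $\delta:=C_1\big((1+\vartheta)\tau^{-1/2}+\iota/x\big)$. Its derivative bounds hold for a fixed $C_1$ once $\ux\geq2B+2$, and $\delta\leq\delta_0$ when $\ut$ and $\ux$ are large. The estimates above give
\begin{align*}
-\psi_\tau+\frac12(\psi_{xx}+\psi_x^2)+C_0\delta^3\leq{}&-\frac{1/2+\iota}\tau+\tau^{-3/2}\Big[-\frac3{16}\vartheta^4+C(1+\vartheta)^3\Big]\\
&+\iota\Big[-\frac18x^{-5/2}+Cx^{-3}+\frac{x^{-1/2}}{2\tau}\Big].
\end{align*}
The first bracket is bounded above. By Young's inequality, for every $\varepsilon>0$,
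\begin{equation}\label{eq:young}
x^{-1/2}\tau^{-1}\leq\varepsilon x^{-5/2}+C_\varepsilon\tau^{-5/4}.
\end{equation}
So the second bracket is at most $C\tau^{-5/4}$ when $\ux$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Fix $\ut,\ux$ as in Lemma \ref{lem:super}, with moreover $\Theta\ut^{-1/4}\leq w/2$. Put $\tau_t:=\ut+\Sigma_*(T-t)$.

\textit{Step 1. The state variable.} If $\iota=0$, let $R_t:=S_t+L+d_*(T-t)$ and $I:=0$. Since $\E[e^{-\eta R_T}]=1$, we have $\E[R_T^-]\leq1/\eta$.

If $\iota=1$, we reflect the surplus at the level $-L$:
\[
I_t:=\sup_{s\leq t}(S_s+L)^-,\qquad R_t:=\ux+S_t+L+I_t\geq\ux .
\]
The submartingale $e^{-\eta(S+L)}$ has terminal mean one. Doob's inequality gives $\P(I_T\geq x)\leq e^{-\eta x}$, so $\E[I_T]\leq1/\eta$. Also $I_0=0$, because $L\geq0$.

In both cases $\E|R_T|\leq\Delta+C$. As $\psi(\ut,R_T)\geq-\ut^{-1/4}|R_T|$, it follows that
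\begin{equation}\label{eq:terminal}
\Theta\,\E[\psi(\ut,R_T)]\geq-\frac w2\Delta-C .
\end{equation}

\textit{Step 2. It\^o's formula.} The function $\psi$ is Lipschitz in $x$, uniformly in $\tau$. The continuous increase and the jumps of $I$ therefore change $\psi(\tau_t,R_t)$ by at most $CI_T$ in total. Lemma \ref{lem:super} gives
\[
\Theta\,\E[\psi(\ut,R_T)]-\Theta\psi(\tau_0,R_0)\leq\E\int_0^T\rho(p_t)\d t-\Big(\frac12+\iota\Big)\Theta\log T+C .
\]
With \eqref{eq:deficit} and \eqref{eq:terminal}, this yields
\begin{equation}\label{eq:almost}
V_\infty T-J\geq\Big(\frac12+\iota\Big)\Theta\log T+\frac w2\Delta+(1-w)L-\Theta\psi(\tau_0,R_0)-C .
\end{equation}

\textit{Step 3. The initial term.} In the free case, $\psi=g\leq0$.

In the frozen case, $R_0=\ux+L$ and $w<1$. Hence $\Theta\psi(\tau_0,R_0)\leq\Theta\log(\ux+L)+\Theta\leq(1-w)L+C$.

In the critical case we use $y\leq\sqrt{1+x^2/\tau}$, which gives
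\[
-g(\tau,x)=\frac{x^2/\tau}{1+y}\geq\sqrt{1+x^2/\tau}-1\geq\frac x{\sqrt\tau}-1\geq\log\frac x{\sqrt\tau},\qquad x>0 .
\]
Thus $\psi(\tau_0,R_0)\leq\frac12\log\tau_0+1$. In each case \eqref{eq:almost} gives the announced bound.
\end{proof}

\subsection{A contract attaining the bound}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
\textit{Step 1. Construction.} For small $e$, let $\hat p(e):=p(\omega)$, where $\omega$ is the solution near $w$ of $G'(\omega)=n_*+\Sigma_*e$. The map $\hat p$ is Lipschitz. Since $\rho(p(\omega))=G(w)-G(\omega)-(w-\omega)G'(\omega)$, we have
\begin{equation}\label{eq:phat}
n(\hat p(e))-n_*=\Sigma_*e,\qquad\Sigma(\hat p(e))=\Sigma_*+O(|e|),\qquad\rho(\hat p(e))=\tfrac12\Theta\Sigma_*e^2+O(|e|^3).
\end{equation}
Assumption \ref{asmp}(iii) gives $d_\circ:=n(p_\circ)-\Lambda>0$. Fix $\delta\in(0,1)$ such that, for $|e|\leq\delta$, \eqref{eq:phat} holds and $\Sigma(\hat p(e))\leq\frac76\Sigma_*$. We also require $\Sigma_*\delta\leq d_\circ$, and $\Sigma_*\delta\leq|d_*|$ in the free case. A large constant $\ux\geq1/\delta$ will be chosen in Step 3.

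In this proof, $\tau_t:=1+\Sigma_*(T-t)$ and
\[
R_t:=R_0+S_t-d_*t,\qquad R_0:=\begin{cases}0&\text{(free),}\\ \sqrt T&\text{(critical),}\\ 2\ux&\text{(frozen),}\end{cases}\qquad\theta:=\inf\{t:|R_t|\geq\delta\tau_t\}\wedge T .
\]
We take $T$ so large that $R_0<\delta\tau_0$ and $\sqrt T\geq2\ux$. Up to time $\theta$ the contract is in one of two modes:
\[
\text{active: }\ p_t=\hat p\Big(\frac\iota{R_{t-}}-\frac{R_{t-}}{\tau_t}\Big),\qquad\qquad\text{cautious: }\ p_t=p_\circ .
\]
It starts in the active mode, and stays there if $\iota=0$. If $\iota=1$, it becomes cautious when $R\leq\ux$ and active again when $R\geq2\ux$. After $\theta$ it uses $p_\circ$. The argument of $\hat p$ always lies in $[-\delta,\delta]$.

Between switches, $R$ solves
\[
\d R_t=(1-Z_t)\d\hX^c_t+\sum_ij_i(p_t)\d N^i_t+\big(h(p_t)-n_*\big)\d t,
\]
an equation driven by $\hX$ with bounded Lipschitz coefficients. Switches cannot accumulate, since $R$ would have a left limit at the accumulation time while oscillating by $\ux$. So $(p_t)$ is a bounded predictable functional of $\hX$, and Lemma \ref{lem:red} provides an admissible triple with $Y_0=0$.

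For a function $F(\tau,x)$ we write $\A F:=-\Sigma_*F_\tau+\L^{p_t}F$. It is evaluated at $(\tau,x)=(\tau_t,R_t)$ for almost every $t<\theta$.

\textit{Step 2. The time $\theta$ is close to $T$.} The drift $D=n(p_t)-n_*$ of $R$ satisfies
\[
xD\leq C-\Sigma_*x^2/\tau .
\]
In the active mode this follows from \eqref{eq:phat}. In the cautious mode, $D=d_\circ\geq\Sigma_*\delta$ and $-\delta\tau\leq x\leq2\ux$, which gives it too. Since the jumps are bounded, $F:=x^4\tau^{-5/2}$ satisfies
\[
\A F\leq\tau^{-5/2}\Big[\Big(\frac52-4\Big)\Sigma_*\frac{x^4}\tau+C(1+x^2)\Big]\leq-\Sigma_*x^4\tau^{-7/2}+C\tau^{-3/2}.
\]
As $F(\tau_0,R_0)\leq C$, we deduce
\[
\E\big[R_\theta^4\tau_\theta^{-5/2}\big]+\E\int_0^\theta R_t^4\tau_t^{-7/2}\d t\leq C .
\]
At time $\theta$, either $\tau_\theta=1$ or $|R_\theta|\geq\delta\tau_\theta$. In both cases $|R_\theta|\leq\delta\tau_\theta+C$. Using also $|x|^3\tau^{-3}\leq x^4\tau^{-7/2}+\tau^{-3/2}$, we obtain
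\begin{equation}\label{eq:est1}
\E[\tau_\theta]+\E|R_\theta|+\E\int_0^\theta|R_t|^3\tau_t^{-3}\d t\leq C .
\end{equation}

\textit{Step 3. Little time is spent at low surplus.} Let $\iota=1$. Define $H(x):=x^{-1/2}$ for $x\geq\ux/2$, and extend $H$ to the left by its second-order Taylor polynomial at $\ux/2$. Then $H$ is positive, decreasing and convex, and $H''\leq H''(\ux/2)$. In the cautious mode,
\[
\A H\leq d_\circ H'(2\ux)+\tfrac12\Sigma(p_\circ)H''(\ux/2).
\]
The two terms have orders $\ux^{-3/2}$ and $\ux^{-5/2}$, so the right side is a negative constant for large $\ux$. In the active mode, with a constant $C$ independent of $\ux$,
\begin{align*}
\A H&\leq-\frac{\Sigma_*}2x^{-3/2}\Big(\frac1x-\frac x\tau\Big)+\frac38\cdot\frac76\,\Sigma_*x^{-5/2}+Cx^{-7/2}\\
&=-\frac{\Sigma_*}{16}x^{-5/2}+\frac{\Sigma_*x^{-1/2}}{2\tau}+Cx^{-7/2}.
\end{align*}
By \eqref{eq:young}, this is at most $-cx^{-5/2}+C\tau^{-5/4}$ for large $\ux$. We now fix such an $\ux$, larger than twice the largest jump plus two. It\^o's formula gives
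\begin{equation}\label{eq:est2}
\E\int_0^\theta\big(\mathbf 1_{\rm cautious}+R_t^{-5/2}\mathbf 1_{\rm active}\big)\d t\leq C .
\end{equation}

\textit{Step 4. The total distortion.} Let $f_0$ be a smooth function equal to $\log$ on $[1,\infty)$ and constant on $(-\infty,0]$. Put
\[
\varphi(\tau,x):=\iota f_0(x)-\frac{x^2}{2\tau}-\Big(\frac12+\iota\Big)\log\tau .
\]
In the active mode, $\varphi_\tau=\frac12(\varphi_{xx}+\varphi_x^2)$ and $p_t=\hat p(\varphi_x)$. By \eqref{eq:phat},
\[
\A\varphi=\tfrac12\Sigma_*\varphi_x^2+O\big(|\varphi_x\varphi_{xx}|+\iota x^{-3}\big).
\]
Since $|\varphi_x|\leq\iota/x+|x|/\tau$ and $|\varphi_{xx}|=\iota x^{-2}+\tau^{-1}$, a second use of \eqref{eq:phat} gives
\[
|\rho(p_t)-\Theta\A\varphi|\leq C\big(\iota x^{-3}+|x|^3\tau^{-3}+\tau^{-3/2}\big).
\]
In the cautious mode, $\rho(p_t)$ and $\A\varphi$ are bounded, because $|x|\leq\delta\tau$. Moreover $|\varphi(\tau_\theta,R_\theta)|\leq C\tau_\theta$, and the distortion accumulated after $\theta$ is at most $C\tau_\theta$. With \eqref{eq:est1} and \eqref{eq:est2} we conclude that
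\begin{equation}\label{eq:total}
\E\int_0^T\rho(p_t)\d t=-\Theta\varphi(\tau_0,R_0)+O(1)=\chi\Theta\log T+O(1).
\end{equation}

\textit{Step 5. The remaining risk.} By \eqref{eq:deficit} and \eqref{eq:total}, it remains to bound $w\Delta+(1-w)L=w\E[S_T]+L$ from above. From \eqref{eq:est1} we get $\E[R_T]\leq C$, that is,
\[
\E[S_T]\leq d_*T-R_0+C .
\]
Since $p_\circ$ is used after $\theta$, we also have $\E[e^{-\eta S_T}]=\E[e^{-\eta S_\theta}]$.

In the free case, $\Sigma_*\delta\leq|d_*|$ implies $S_\theta\geq d_*\theta-\delta\tau_\theta-C\geq d_*T-C$. Hence $L\leq-d_*T+C$ and $\E[S_T]+L\leq C$.

In the other two cases $S=R-R_0$. The drift in \eqref{eq:expS} vanishes in the cautious mode, so \eqref{eq:est2} gives
\[
\E[e^{-\eta R_\theta}]\leq1+C\,\E\int_0^\theta e^{-\eta R_t}\mathbf 1_{\rm active}\d t\leq C .
\]
Thus $L\leq R_0+C$ and $w\E[S_T]+L\leq(1-w)R_0+C$. This is bounded, because either $w=1$ or $R_0=2\ux$.
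\end{proof}

\subsection{Memoryless contracts}
We call an admissible triple \emph{memoryless} if $p_t=\mathbf p(t,X_{t-})$ almost everywhere, for some Borel function $\mathbf p$. Laws are deterministic, so $\mathbf p$ may depend in any way on the flow of laws of $(X,Y)$. The contracts of \cite[Theorem 3.7]{MZ22} are of this form.

\begin{theorem}[Linear loss without memory]\label{thm:memory}
Under Assumption \ref{asmp}, there is $c>0$ such that, for all large $T$, every memoryless admissible triple satisfies $J\leq V_T-cT$.
\end{theorem}

\begin{proof}
Otherwise, by Theorem \ref{thm:rate}, there are memoryless triples along a sequence $T\to\infty$ with $J\geq V_\infty T-o(T)$. By \eqref{eq:deficit} and Assumption \ref{asmp}(ii),
\begin{equation}\label{eq:turnpike}
\E\int_0^T\min(1,|p_t-p_*|^2)\d t=o(T).
\end{equation}
Since $\Sigma_*>0$, there are $\varepsilon>0$ and $n'<n_*$ such that $n_\eta(p)\leq n'$ whenever $|p-p_*|\leq\varepsilon$. Let $E_t:=\{x:|\mathbf p(t,x)-p_*|>\varepsilon\}$. By \eqref{eq:turnpike}, $\int_0^T\P(X_t\in E_t)\d t=o(T)$.

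\textit{Step 1. An unfavorable change of measure.} Define $\Q\sim\P$ as follows. While $X_{t-}\notin E_t$, give $W^{\alpha,\mu}$ the drift $-\eta\sigma(1-Z_t)$ and multiply the intensity of $N^i$ by $e^{-\eta j_i(p_t)}$. Otherwise change nothing. The Girsanov kernels are bounded, so $\sup_t|S_t|$ is $\Q$-integrable by \eqref{eq:int}. Jensen's inequality and \eqref{eq:S} give
\begin{equation}\label{eq:gibbs}
\begin{aligned}
\Lambda T-L&\leq\Lambda T+\E^\Q\Big[S_T+\frac1\eta\log\frac{\d\Q}{\d\P}\Big]\\
&=\E^\Q\int_0^T\big(n_\eta(p_t)\mathbf 1_{X_t\notin E_t}+n(p_t)\mathbf 1_{X_t\in E_t}\big)\d t\\
&\leq n'T+C\int_0^T\Q(X_t\in E_t)\d t .
\end{aligned}
\end{equation}

\textit{Step 2. The current output cannot separate $\Q$ from $\P$.} For $t\geq1$ write $X_t=\Xi_t+\int_{t-1}^te^{-r(t-s)}\d\hX_s$, where $\Xi_t$ is $\mathcal F_{t-1}$-measurable. Under both $\P$ and $\Q$, the process $\hX$ has volatility $\sigma$, bounded drift, and intensities bounded above and away from zero. Since $r>0$, the mean of $|\Xi_t|$ is at most $C$ under both measures.

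Let $\nu$ be the law of $\int_0^1e^{-r(1-s)}\d\hX_s$ when $\hX^c$ has no drift and the intensities equal one. The conditional Girsanov densities on $[t-1,t]$ and their inverses have bounded second moments. The Cauchy--Schwarz inequality gives, for every Borel set $E$,
\[
\Q(X_t\in E|\mathcal F_{t-1})\leq C\nu(E-\Xi_t)^{1/2},\qquad\nu(E-\Xi_t)\leq C\,\P(X_t\in E|\mathcal F_{t-1})^{1/2}.
\]
The law $\nu$ has a non-degenerate Gaussian convolution factor. Shifting this factor and using Cauchy--Schwarz again, we get $\nu(E-x)\leq C_K\nu(E-x')^{1/2}$ for $|x|,|x'|\leq K$. For large $K$ we have $\P(|\Xi_t|\leq K)\geq1/2$, and the three inequalities combine into
\[
\Q(X_t\in E)\leq\frac CK+C_K\,\P(X_t\in E)^{1/8}.
\]
Take $E=E_t$ and average over $t$. Letting $T\to\infty$ and then $K\to\infty$ shows that $\int_0^T\Q(X_t\in E_t)\d t=o(T)$.

\textit{Step 3. Conclusion.} The function $\bar b$ is bounded and Lipschitz. By \eqref{eq:J}, \eqref{eq:turnpike} and \eqref{eq:gibbs}, $J\leq(\kappa\bar b(p_*)+n')T+o(T)$. This is a contradiction, since $V_\infty=\kappa\bar b(p_*)+n_*$ and $n'<n_*$.
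\end{proof}

\section{Example: demand response with blackouts and a risk-averse producer}\label{sec:example}

\subsection{The model}
The output $X$ measures the energy saved by a consumer. He chooses a saving effort $a^0$ and an effort $a^1$ against blackouts. We use the technology of \cite[Section 4]{MZ22}, with a constant $\lambda>0$ in place of the variance in the blackout rate. Given $k_2>0$, we take $A=[-M,M]^2$, $q=1$, $\zeta_1=-1$ and
\[
b(a)=a^0,\qquad c_0(a)=\frac{|a^0|^2}2,\qquad c_1(a)=a^1,\qquad\lambda_1(a)=\lambda e^{-k_2a^1}.
\]
Let $e_0:=\gamma^{-1}\log(1+\gamma/k_2)$ and $\lambda':=\lambda e^{-k_2e_0}$. Note that $\phi(e_0)=1/(\gamma+k_2)$. The derivative of $h$ in $a^1$ has the sign of $e_0-u-a^1$. Hence the unique maximizer of $h(z,u,\cdot)$ is the projection of $(z,e_0-u)$ on $A$.

\subsection{The static problems}
When $(z,e_0-u)\in A$, we have for every $y\in\R$
\begin{align*}
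y\bar b+n&=(1+y)z-\frac{1+\gamma\sigma^2}2z^2+\lambda'e^{k_2u}\Big(\frac1{\gamma+k_2}-u-1-y\Big),\\
n_\eta&=z-\frac{1+\gamma\sigma^2}2z^2-\frac{\eta\sigma^2}2(1-z)^2+\lambda'e^{k_2u}\Big(\frac1{\gamma+k_2}+\frac{1-e^{\eta(1+u)}}\eta\Big).
\end{align*}
Each expression is a function of $z$ plus a function of $u$. Each of these four functions has a unique maximizer on $\R$, with negative second derivative there, and the two maxima in $u$ are positive.

The first expression is maximal at
\begin{equation}\label{eq:zu}
z(y)=\frac{1+y}{1+\gamma\sigma^2},\qquad u(y)=\frac1{\gamma+k_2}-\frac1{k_2}-1-y,
\end{equation}
with value
\[
\Phi(y):=\frac{(1+y)^2}{2(1+\gamma\sigma^2)}+\frac{\lambda'}{k_2}e^{k_2u(y)} .
\]
Thus \eqref{eq:zu} is the tariff that a risk-neutral producer would choose at synergy $y$, and $\Phi(y)$ is her growth rate. The second expression is maximal at
\[
z_\circ=\frac{1+\eta\sigma^2}{1+\gamma\sigma^2+\eta\sigma^2},\qquad u_\circ=-1+\frac1\eta\log\frac{k_2(\gamma+k_2+\eta)}{(k_2+\eta)(\gamma+k_2)},
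\]
with value
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{1+\eta\sigma^2-\gamma\eta\sigma^4}{2(1+\gamma\sigma^2+\eta\sigma^2)}+\frac{\lambda'}{k_2}e^{k_2u_\circ+\eta(1+u_\circ)} .
\end{equation}

We check that these are the maxima over all of $\K$ when $y$ stays in a bounded set and $M$ is large. On $\K$ the objectives still split into a $z$-part and a $u$-part. If $|a^0|=M$, the $z$-part of $y\bar b+n$ is at most $|1+y|M-M^2/2$, which tends to $-\infty$. Since $\phi(x)\leq x$, the $u$-part is at most $\lambda e^{-k_2a^1}(a^1-1-y)$. This is negative at $a^1=-M$ and tends to zero at $a^1=M$. The same bounds with $y=0$ apply to $n_\eta$. So local contracts with an effort on the boundary of $A$ fall short of the maxima by a fixed amount.

\subsection{Verification of the assumption}
Let $\mathsf n(y):=\Phi(y)-y\Phi'(y)$, which is the value of $n$ at \eqref{eq:zu}. We have $\mathsf n'(y)=-y\Phi''(y)$ and $\Phi''\geq1/(1+\gamma\sigma^2)$. Since $z_\circ<1$, we have $\Sigma(p_\circ)>0$ and $\mathsf n(0)\geq n(p_\circ)>\Lambda$. The equation
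\begin{equation}\label{eq:thresholds}
\Phi(y)-y\Phi'(y)=\Lambda
\end{equation}
therefore has exactly two roots $\kappa_-<0<\kappa_+$. They are the contact points of the two tangents to $\Phi$ through $(0,\Lambda)$. For $\kappa\neq0$ put
\[
\kappa_*:=\begin{cases}\max(\kappa,\kappa_+)&\text{if }\kappa>0,\\ \min(\kappa,\kappa_-)&\text{if }\kappa<0,\end{cases}\qquad w:=\frac\kappa{\kappa_*}\in(0,1].
\]

For large $M$ and $\omega$ near $w$, we have $G(\omega)=\omega\Phi(\kappa/\omega)$. Hence
\[
G'(\omega)=\mathsf n(\kappa/\omega),\qquad G''(\omega)=\kappa^2\omega^{-3}\Phi''(\kappa/\omega)>0 .
\]
In particular $G'(w)\leq\Lambda$, with equality exactly when $\kappa\in[\kappa_-,\kappa_+]$. By convexity of $G$, $w$ is the minimizer in \eqref{eq:Vinf}.

Condition (i) of Assumption \ref{asmp} follows from \eqref{eq:zu}. Condition (ii) holds on the compact set $\{(z,e_0-u)\in A\}$ because the maximum is unique and non-degenerate, and elsewhere by the fixed gap found above. Finally, $z(y)=1$ forces $y>0$, while $u(y)=-1$ forces $y<0$. So $\Sigma_*>0$ and (iii) holds.

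\subsection{Long-run incentive policy}
We can now apply Section \ref{sec:solve}.

\begin{proposition}\label{prop:example}
In this model, let $\kappa\neq0$ and let $M$ be large enough; the required size is uniform for $\kappa$ in bounded sets. Let $\kappa_\pm$ be given by \eqref{eq:Lambda} and \eqref{eq:thresholds}. Then, as $T\to\infty$,
\[
V_T=\big[\Phi(\kappa_*)+(\kappa-\kappa_*)\Phi'(\kappa_*)\big]T-\chi\,\frac{\kappa\,\Sigma_*}{\kappa_*^3\,\Phi''(\kappa_*)}\log T+O(1),
\]
where $\Sigma_*=\sigma^2(1-z(\kappa_*))^2+\lambda'e^{k_2u(\kappa_*)}(1+u(\kappa_*))^2$ and
\[
\chi=\begin{cases}3/2&\text{if }\kappa_-<\kappa<\kappa_+,\\ 1&\text{if }\kappa\in\{\kappa_-,\kappa_+\},\\ 1/2&\text{otherwise.}\end{cases}
\]
Memoryless contracts lose at least $cT$ for large $T$. Any family of admissible triples with $J=V_T-o(T)$ satisfies
\[
\frac1T\,\E\int_0^T\min\big(1,|Z_t-z(\kappa_*)|^2+|U_t-u(\kappa_*)|^2\big)\d t\longrightarrow0 .
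\]
\end{proposition}

\begin{proof}
We have $V_\infty=\kappa\Phi'(\kappa_*)+\mathsf n(\kappa_*)$ and $G''(w)=\kappa_*^3\Phi''(\kappa_*)/\kappa$. The first two claims are then Theorems \ref{thm:main} and \ref{thm:memory}. The last follows from \eqref{eq:deficit} and Assumption \ref{asmp}(ii).
\end{proof}

The long-run tariff is thus $(z(\kappa_+),u(\kappa_+))$ for every small positive synergy and $(z(\kappa_-),u(\kappa_-))$ for every small negative one. The growth rate has a kink at $\kappa=0$, with one-sided slopes $\Phi'(\kappa_-)<\Phi'(\kappa_+)$. Outside $(\kappa_-,\kappa_+)$ it equals the risk-neutral rate $\Phi(\kappa)$.

\begin{remark}
The improvement can change the sign of the value. Without blackouts ($q=0$), the computations above apply with $\lambda'=0$, provided that $\kappa\neq0$ and $z(\kappa_*)\neq1$. Take $\sigma=\gamma=\eta=1$ and $k=-r$. Then $\kappa=-1/2$, $\Lambda=1/6$ and $\kappa_\pm=\pm1/\sqrt3$. By Remark \ref{rem:lin}, the best contract whose sensitivity depends only on time and on the law earns $-T/8+O(1)$. The true value is
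\[
V_T=\frac{\sqrt3-1}{12}\,T-\frac32\Big(\sqrt3+\frac32\Big)\log T+O(1).
\]
\end{remark}

\end{document}
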